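# A Model of Safe Enclosure: Fee Ceilings, Consent, and the Reform of Land Property Rights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When land can be privately enclosed, a partial reform of the commons may lower output. This paper determines which reforms of open access never do. Plots differ in their concave technologies and enclosure costs, produce one good, and share one labor market. A land law sets access fees and the compensation owed by enclosers. It may depend on the wage and on a plot's technology as a commons, but not on the encloser's project. We prove that such a law weakly improves the best and worst equilibrium net output over uncompensated open access, in every economy, if and only if it has two features. Communities charge for access up to a common ceiling, and an encloser pays exactly the fee revenue that the community gives up. Every other such law strictly lowers output in some economy, however equilibria are selected. Raising the ceiling leads monotonically to the first best. We also study smooth gradual reform from the policy regimes of Baker and Conning. If governance is imperfect and Cobb-Douglas labor shares vary over an interval, safe reform is possible exactly when compensation equals either the rent actually collected or the whole land rent.

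## 1 Introduction

Few societies have moved from open access to fully specified land rights in one step. The capacity to regulate a commons is built slowly, and in the meantime claimants keep deciding which land to fence. Demsetz (1967) expected such decisions to track social costs and benefits. De Meza and Gould (1992) showed that they need not. An enclosure moves workers onto or off the remaining commons, and the encloser ignores the resulting change in crowding.

Baker and Conning (2023) turn this observation into a policy problem. They introduce two instruments, the strength of commons governance and the compensation paid to displaced users. Perfecting both delivers the first best, while improving one alone can do harm. Whether a partial reform helps therefore seems to depend on population density, enclosure costs, and the productivity of farms that do not yet exist. A legislature rarely knows these things.

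In this paper, we ask which reforms can be recommended without that knowledge. We replace identical Cobb-Douglas plots with heterogeneous concave ones. We also replace the two policy parameters with arbitrary continuous rules for access and compensation. The rules can vary with each plot's technology as a commons and with the wage, provided a higher wage draws workers off the commons. They cannot use the encloser's technology or cost. Outcomes are ranked by output net of enclosure costs.

The main result, Proposition 2, gives a complete answer for a reformer who starts from uncompensated open access. The laws that never do harm are exactly those with the following two features.

- **A common ceiling.** Each community charges the access fee that it prefers, subject to a ceiling schedule that is the same for all.
- **Consent.** An encloser pays the fee revenue that the community would otherwise collect. This is the lowest price at which it would agree to sell.

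One such law lets every community keep up to a stated share of the harvest and refuse any enclosure. It can be written without knowing anything about the economy. Raising the permitted share weakly raises the best and worst equilibrium output, and the process ends at the first best. The characterization covers large reforms as well as small ones, and requires no stability condition or equilibrium selection.

The result rests on a welfare theorem. Under a ceiling law, every equilibrium maximizes net output subject to a common bound on the average product of the commons. Raising the ceiling relaxes that bound. The converse shows that there is no alternative. In particular, charging every commons the same fraction of its Pigouvian fee can backfire when labor shares differ, whatever compensation rule accompanies it.

We then consider other starting points and restrict attention to smooth gradual reforms. Suppose that access is open, that all Cobb-Douglas labor shares are possible, and that compensation is nonnegative and below the plot's output. Exactly two compensation rules then admit a safe reform that begins to change access at every wage. One pays nothing. The other is a particular form of full compensation. Partial compensation can be a trap from which no safe gradual movement is possible.

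Section 2 discusses earlier work. Section 3 sets out the model, and Section 4 proves the welfare theorem and the characterization. Section 5 treats gradual reform from other starting points. Section 6 applies the results to the instruments of Baker and Conning, and Section 7 concludes.

## 2 Related Literature

The economics of enclosure begins with comparisons of fixed regimes. Knight (1924) observed that a competitive owner charges the efficient congestion fee. Weitzman (1974) and Cohen and Weitzman (1975) showed that the move to private ownership lowers the return to labor. De Meza and Gould (1992) made enforcement a costly private choice. They found that it can be excessive or insufficient and that equilibria can be multiple. Baker and Conning (2023) add technological change, compensation, and the community governance emphasized by Ostrom (1990). Their model is our starting point. They compare particular policy regimes in particular economies, whereas we rank laws across all economies at once.

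The theory of piecemeal reform arose in response to Lipsey and Lancaster (1956). It gives conditions under which welfare rises when all distortions shrink in proportion, or when the largest is cut first (Foster and Sonnenschein 1970; Dixit 1975; Hatta 1977). Anderson and Neary (2007) also treat uniform absolute cuts, which are the nearest analogue of our ceiling. These are sufficient conditions for a given set of taxed goods. Here a plot can leave the distorted sector by being enclosed, and the law must also price its exit. We obtain a necessary and sufficient condition, and it excludes the first two prescriptions when commons differ.

The closest work in method is Brown and Marden (2019). They characterize the locally computed road tolls that never worsen congestion on parallel networks, and find generalized marginal-cost tolls. We borrow their question of which local rules are never worse than doing nothing. Their roads do not change regime. With endogenous enclosure, the counterpart of their scaled marginal-cost toll can be harmful.

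Three other ideas are used below. The distinction between consent and court-assessed compensation is due to Calabresi and Melamed (1972). Representing a congested equilibrium as the solution of a modified planning problem goes back to Beckmann, McGuire, and Winsten (1956). Our comparison of equilibrium sets is the weak set order, studied by Che, Kim, and Kojima (2019).

## 3 Benchmark model

### 3.1 Technology and resources

There is one good, produced with labor on infinitesimal plots. A plot of type $(f,g,c)$ yields $f(n)$ from $n$ workers as a commons. It can be enclosed at cost $c\in[0,\infty]$, after which it yields $g(m)$ from $m$ workers. The value $c=\infty$ marks land that cannot be enclosed.

Commons technologies belong to a fixed nonempty set $\mathcal F$. Each $f\in\mathcal F$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with
$$f(0)=0,\qquad f'>0>f'',\qquad f'(0+)=\infty,\qquad f'(\infty)=0 .$$
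The set $\mathcal F$ may contain one technology or all of them. The enclosed technology $g$ is any continuous, concave, strictly increasing function with $g(0)=0$ and $g(m)/m\to0$ as $m\to\infty$. Write
$$\pi_g(w)=\max_{m\ge0}\,[g(m)-wm].$$

An *economy* consists of a labor force $\bar L>0$ and finitely many plot types, each with finite positive mass. An allocation $x$ assigns a status and a workforce to each plot, up to sets of measure zero. Let $N(x)$ be its total employment and $Y(x)$ its output net of enclosure costs. The *first best* maximizes $Y$ subject to $N=\bar L$.

### 3.2 Land laws

**Definition (Land Law).** A land law specifies, for every $f\in\mathcal F$:

- an **access rule** $n_f$, a continuous and strictly decreasing bijection of $(0,\infty)$, giving employment on the commons at each wage;
- a **compensation rule** $P_f$, a continuous real function of the wage, giving what an encloser must pay.

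The inverse $\omega_f=n_f^{-1}$ gives a commoner's take-home pay as a function of crowding. An access rule is thus a schedule of fees $f(n)/n-\omega_f(n)$ per worker. Fees and compensation are transfers. Either may be negative, so taxes and subsidies on entry and on enclosure are all included.

Define a plot's *fee revenue*, *crowding wedge*, and *compensation gap* at wage $w$ by
$$R_f=f(n_f)-wn_f,\qquad d_f=w-f'(n_f),\qquad e_f=P_f-R_f .$$
A **consent law** has $e_f=0$ and $d_f\ge0$ for all $f$ and $w$. Under *open access*, $\omega_f(n)=f(n)/n$. The **benchmark law** is open access with $P_f=0$. It is a consent law, because an open commons collects no revenue.

The regimes of Baker and Conning are the laws
$$\omega_f(n)=\mu f'(n)+(1-\mu)\frac{f(n)}{n},\qquad P_f=\tau r_f,\qquad \mu,\tau\in[0,1], \tag{1}$$
where $r_f=f(n_f)-n_ff'(n_f)$ is the land rent. For these laws,
$$R_f=\mu r_f,\qquad n_fd_f=(1-\mu)r_f,\qquad e_f=(\tau-\mu)r_f . \tag{2}$$

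### 3.3 Decentralized enclosure

An allocation is a *response* to the wage $w$ if three conditions hold. Common plots employ $n_f(w)$. Enclosed plots maximize profit. A plot is enclosed when $\pi_g(w)-c>P_f(w)$ and is common when the inequality is reversed. An *equilibrium* is a wage and a response to it with $N=\bar L$.

Indifferent plots can split in any proportion, so the employment levels of the responses to $w$ form a nonempty compact interval. This interval is upper hemicontinuous in $w$. It tends to infinity as $w\to0$ and to zero as $w\to\infty$. The intermediate value theorem for such correspondences gives existence of equilibrium and the following fact.

**(E)** If some response to $w$ has $N\ge\bar L$, there is an equilibrium with wage at least $w$. If some response has $N\le\bar L$, there is one with wage at most $w$.

Since equilibria may be multiple, we use a demanding notion of success and a demanding notion of failure.

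**Definition (Comparing Laws).**

- Law 1 **dominates** law 0 if, in every economy, each equilibrium of law 0 yields no more than some equilibrium of law 1, and each equilibrium of law 1 yields no less than some equilibrium of law 0.
- Law 1 **backfires** against law 0 if, in some economy, every equilibrium of law 1 yields strictly less than every equilibrium of law 0.

A dominating law weakly raises both the best and the worst equilibrium net output, and it cannot backfire.

## 4 The social efficiency of land laws

### 4.1 Fee ceilings

**Definition (Ceiling Reform).** Let law 0 be a consent law with access rules $\nu_f$. Law 1 is a *ceiling reform* of law 0 if it is a consent law and there is a function $\phi\ge0$, the same for all technologies, such that
$$\omega^1_f(\nu_f(a))=\max\{\,a-\phi(a),\ f'(\nu_f(a))\,\}\qquad\text{for all } f\in\mathcal F,\ a>0. \tag{3}$$

Consider a commons so crowded that workers would have taken home $a$ under the old law. The new law adds a fee equal to the smaller of $\phi(a)$ and the congestion externality $a-f'$. When law 0 is the benchmark, $a$ is the average product. Every consent law is a ceiling reform of itself, with $\phi=0$.

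The leading example is $\phi(a)=ta$, which gives
$$\omega^t_f=\max\{(1-t)\,\omega^0_f,\ f'\},\qquad P^t_f=R^t_f,\qquad t\in[0,1]. \tag{4}$$
Starting from open access, the state can implement (4) without knowing $f$. It lets each community keep any share of the harvest up to $t$. Entry then makes the community's revenue $f(n)-wn$, and the ceiling requires $f(n)/n\le w/(1-t)$. A revenue-maximizing community chooses the employment prescribed by (4), and agrees to enclosure when it is offered at least $R^t_f$.

### 4.2 What does decentralized enclosure maximize?

Fix an economy and a consent law 0. Let $X(a)$ be the set of allocations in which every common plot employs at least $\nu_f(a)$. For the benchmark law, this says that no commons has an average product above $a$. Put
$$V(a)=\sup\{Y(x):x\in X(a),\ N(x)=\bar L\}.$$
The set $X(a)$ expands with $a$, so $V$ is nondecreasing.

Given a ceiling reform, let $\Omega(a)$ be the minimum of $\omega_f^1(\nu_f(a))$ over the finitely many $f$ present in the economy. It is a continuous, strictly increasing bijection of $(0,\infty)$. By (3), for each $f$ present,
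$$\Omega(a)\le a,\qquad \omega_f^1(\nu_f(a))=\max\{\Omega(a),f'(\nu_f(a))\}. \tag{5}$$

**Proposition 1 (Constrained Efficiency).** *Under a ceiling reform, the responses to the wage $w=\Omega(a)$ are exactly the maximizers of $Y-wN$ on $X(a)$. Hence an equilibrium with this wage yields $V(a)$. In particular, under any consent law, an equilibrium with a higher wage has weakly higher net output.*

*Proof:* We first show that $n_f^1(w)$ maximizes $f(n)-wn$ over $n\ge\nu_f(a)$.

If $f'(\nu_f(a))\le w$, the unique maximizer is $\nu_f(a)$, and (5) gives $\omega_f^1(\nu_f(a))=w$. Otherwise the unique maximizer $n^*$ solves $f'(n^*)=w$, and $n^*=\nu_f(a')$ for some $a'<a$. Then $\Omega(a')<w$, so (5) gives $\omega^1_f(n^*)=w$. In both cases the maximizer is $n_f^1(w)$, and the maximum is $R_f^1(w)=P_f^1(w)$.

The problem of maximizing $Y-wN$ on $X(a)$ separates across plots. A plot contributes at most $P^1_f(w)$ if common and at most $\pi_g(w)-c$ if enclosed. The maximizers are therefore the responses. A maximizer with $N=\bar L$ attains $V(a)$. For the last claim, take $\phi=0$, so that $\Omega(a)=a$. ∎

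Decentralized enclosure is thus efficient *given the crowding of the commons*, however much the plots differ. Any allocation that does better must leave some commons less crowded than the law would make it at the equilibrium wage.

### 4.3 Sources of inefficiency

To find out what a harmless law must look like, we add a few plots to an economy of identical commons.

Take any two laws, technologies $h,f\in\mathcal F$, and numbers $\ell,m>0$. Put $\lambda=h'(\ell)$, and for $j=0,1$ define
$$w^j=\omega_h^j(\ell),\qquad n^j=n_f^j(w^j),$$
$$u^j=f(n^j)-\lambda n^j,\qquad z^j=P_f^j(w^j)+(w^j-\lambda)m .$$
If almost all land is an $h$-commons with $\ell$ workers, the market wage under law $j$ is close to $w^j$ and the social cost of labor is close to $\lambda$. Then $u^j$ is the social surplus of an $f$-plot left in common. The number $z^j$ is the social surplus at which a farm with $m$ workers just breaks even privately. Direct substitution gives
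$$z^j-u^j=e^j_f(w^j)+(m-n^j)(w^j-\lambda). \tag{6}$$
The two terms are the compensation gap and the unpriced effect of absorbing or displacing workers.

**Lemma 1.** *If law 1 does not backfire against law 0, then for all $h,f,\ell,m$:*

1. $u^1\ge u^0$;
2. *if $z^1>z^0$, then $z^1\le u^1$;*
3. *if $z^1<z^0$, then $z^1\ge u^0$.*

*Proof:* Fix a real number $z\notin\{z^0,z^1\}$. Choose $K>\max\{w^0,w^1\}$ so large that $c=(K-\lambda)m-z$ is nonnegative. Let $g$ have slope $K$ on $[0,m]$ and slope below $\frac12\min\{w^0,w^1\}$ thereafter. Consider the economy with $\bar L=\ell$, a unit mass of $h$-plots that cannot be enclosed, and a mass $\epsilon$ of plots $(f,g,c)$.

In any equilibrium of law $j$, the $h$-plots employ at most $\ell$, so the wage is at least $w^j$. Each remaining plot then employs at most $\max\{m,n^j\}$. Employment on the $h$-plots therefore tends to $\ell$ as $\epsilon\to0$, and the wage tends to $w^j$, uniformly over equilibria.

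At wages near $w^j$, an enclosed plot employs $m$ and earns $\pi_g(w)-c=z-(w-\lambda)m$. For small $\epsilon$, the added plots are thus all enclosed if $z>z^j$ and all common if $z<z^j$. Expanding $h$ around $\ell$, every equilibrium of law $j$ has net output
$$h(\ell)+\epsilon S^j+o(\epsilon),\qquad S^j=\begin{cases}z,& z>z^j,\\ u^j,& z<z^j,\end{cases}$$
again uniformly. If $S^1<S^0$, law 1 backfires for small $\epsilon$. Hence $S^1\ge S^0$.

Taking $z$ below both thresholds proves part 1. Taking $z$ between them and letting $z\to z^1$ proves parts 2 and 3. ∎

### 4.4 Which laws never do harm?

**Proposition 2 (Characterization of Safe Laws).** *Let law 0 be the benchmark law, or any other consent law. For any land law 1, the following are equivalent:*

- **(a)** *Law 1 dominates law 0.*
- **(b)** *Law 1 does not backfire against law 0.*
- **(c)** *Law 1 is a ceiling reform of law 0.*

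*In the family (4), each law dominates all those with smaller $t$, and at $t=1$ every equilibrium is first best.*

*Proof:* That (a) implies (b) is immediate.

*(c) implies (a).* Fix an economy and a number $a>0$. By Proposition 1, the responses to $a$ under law 0 maximize $Y-aN$ on $X(a)$. The responses to $\Omega(a)$ under law 1 maximize $Y-\Omega(a)N$ on the same set. If $\Omega(a)=a$, the two sets of responses coincide. If $\Omega(a)<a$, adding the two optimality inequalities shows that every response of the second kind employs at least as much labor as every response of the first.

Suppose law 0 has an equilibrium at wage $a$. It yields $V(a)$. By the preceding comparison, some response to $\Omega(a)$ under law 1 has $N\ge\bar L$. By (E), law 1 has an equilibrium at a wage $\Omega(a')$ with $a'\ge a$. It yields $V(a')\ge V(a)$.

Conversely, suppose law 1 has an equilibrium at wage $\Omega(a)$. Some response to $a$ under law 0 has $N\le\bar L$. By (E), law 0 has an equilibrium at a wage $a'\le a$. It yields $V(a')\le V(a)$.

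*(b) implies (c).* Write $W_f(a)=\omega_f^1(\nu_f(a))$.

*Step 1: compensation must equal fee revenue.* Apply Lemma 1 with $h=f$ and $\ell=\nu_f(a)$. Then $w^0=a$, $w^1=W_f(a)$, $n^0=n^1=\ell$, and $u^0=u^1$. Parts 2 and 3 say that $z^1$ lies weakly between $z^0$ and $u^0$. By (6) and $e^0_f=0$, for every $m>0$,
$$e_f^1(w^1)+(m-\ell)(w^1-\lambda)\quad\text{lies weakly between}\quad 0\quad\text{and}\quad(m-\ell)(a-\lambda).$$
Setting $m=\ell$ gives $e_f^1(w^1)=0$. Setting $m=2\ell$, and using $a\ge\lambda$, gives
$$f'(\nu_f(a))\le W_f(a)\le a. \tag{7}$$
As $a$ varies, $W_f(a)$ ranges over all wages. So law 1 is a consent law.

*Step 2: every commons that remains overcrowded must charge the highest added fee.* Suppose $W_h(a)>h'(\nu_h(a))$, and let $f$ be arbitrary. Apply Lemma 1 with $\ell=\nu_h(a)$, so that $w^0=a$ and $w^1=W_h(a)>\lambda$.

For $m>n^1$, equation (6) and Step 1 give $z^1>u^1$. Part 2 then forces $z^1\le z^0$. Substitute $P_f^j(w^j)=f(n^j)-w^jn^j$ and let $m\downarrow n^1$ to obtain
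$$f(n^1)-an^1\le f(n^0)-an^0 .$$
Since $f'(n^1)\le w^1\le a$, the function $f(n)-an$ is strictly decreasing for $n\ge n^1$. Hence $n^0\le n^1$, and
$$W_f(a)=\omega_f^1(n^0)\ \ge\ \omega_f^1(n^1)=W_h(a).$$

Now put $\phi(a)=a-\inf_{f\in\mathcal F}W_f(a)$, which is nonnegative by (7). Each $W_h(a)$ is at least $a-\phi(a)$ and at least $h'(\nu_h(a))$. By Step 2 it equals one of them. This is (3).

*The family (4).* For $t<t'$,
$$\omega^{t'}_f=\max\Big\{\frac{1-t'}{1-t}\,\omega_f^t,\ f'\Big\},$$
so law $t'$ is a ceiling reform of law $t$. At $t=1$, responses maximize $Y-wN$ over all allocations, so equilibria are first best. ∎

Step 2 explains why the ceiling must be common. A community with an unusually high fee has unusually high revenue. It may then refuse a farm that would have drawn workers away from other, overcrowded commons. Reducing its compensation cannot repair this, because Step 1 shows that any compensation gap does harm in some other economy.

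A ceiling reform is again a consent law, so the proposition can be applied repeatedly. Any sequence of laws that starts at the benchmark and never backfires from one step to the next consists entirely of ceiling reforms.

## 5 The extended model

An inherited law need not be a consent law. A court may, for example, award the users of an open commons part of its land rent. We now ask when gradual reform from such a position is possible.

### 5.1 Gradual reform

**Definition (Gradual Reform).** A gradual reform is a family of laws indexed by $t\in[0,1]$ such that, for each $f$:

- $n_f(t,w)$ and $P_f(t,w)$ are continuous, and $d_f\ge0$;
- wherever $d_f>0$, both functions are continuously differentiable and $\partial_wn_f<0$.

It is *safe* if no stage backfires against an earlier one.

Where $d_f>0$, put
$$\psi_f=\frac{\partial_tn_f}{\partial_wn_f},\qquad b_f=n_f+\partial_wP_f .$$
Here $\psi_f$ is the rate at which the access fee rises at fixed crowding.

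**Lemma 2.** *In a safe gradual reform, let $t<1$ and suppose $d_h,d_f>0$ at $(t,w)$. Then*
$$\psi_h\ge0,\qquad (d_f-d_h)(\psi_f-\psi_h)\ge0 . \tag{8}$$
*If also $e_f<n_fd_h$, then*
$$\partial_tP_f=\psi_h\Big(b_f-\frac{e_f}{d_h}\Big). \tag{9}$$

*Proof:* Apply Lemma 1 with $\ell=n_h(t,w)$ to stages $t$ and $t'$, and let $t'\downarrow t$. Denote right derivatives in $t'$ by dots. Then $\dot w=-\psi_h$, and
$$\dot u=(d_h-d_f)(\psi_f-\psi_h)\,\partial_wn_f,\qquad \dot z=\partial_tP_f-\psi_h(m-n_f+b_f).$$
Part 1 gives $\dot u\ge0$, which is the second inequality in (8). Parts 2 and 3 give $\dot z\,(z-u)\le0$. By (6), this reads
$$\big[\partial_tP_f-\psi_h(m-n_f+b_f)\big]\,\big[e_f+(m-n_f)d_h\big]\le0\qquad\text{for all } m>0.$$
Letting $m\to\infty$ gives $\psi_h\ge0$. If $e_f<n_fd_h$, the second bracket changes sign at the positive number $m=n_f-e_f/d_h$. The first bracket must vanish there, which is (9). ∎

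Suppose (9) applies to $f$ with two choices $h_1,h_2$. Writing $\psi_i,d_i$ for their values and eliminating $\partial_tP_f$ gives
$$(\psi_2-\psi_1)\,b_f=\Big(\frac{\psi_2}{d_2}-\frac{\psi_1}{d_1}\Big)e_f . \tag{10}$$
The coefficients do not depend on $f$. Equation (10) therefore restricts the law already in force, as well as the direction of reform.

### 5.2 Full compensation

There is a second family of safe reforms. Take access rules whose inverses $\omega^0_f$ are continuously differentiable, have negative derivative, and satisfy $\omega_f^0>f'$. Define
$$D_f(n)=\int_0^n\Big(1-\frac{f'(k)}{\omega_f^0(k)}\Big)dk ,$$
$$\frac1{\omega_f^t}=\frac{1-t}{\omega_f^0}+\frac{t}{f'},\qquad P_f^t(w)=R_f^t(w)+(1-t)\,w\,D_f(n_f^t(w)). \tag{11}$$

If $f$ is Cobb-Douglas and $\omega^0_f$ comes from (1), the integrand is constant. Then $P^t_f=R^t_f+n^t_fd^t_f$, which is the whole land rent at every stage. Thus (11) extends the case $\tau=1$ to general technologies.

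**Proposition 3 (Reform under Full Compensation).** *The laws (11) form a gradual reform in which each stage dominates all earlier ones. At $t=1$ every equilibrium is first best.*

*Proof:* The required smoothness follows from the implicit function theorem, and $\omega_f^t\ge f'$.

Put $s=(1-t)w$. The derivative of $f(n)-wn+sD_f(n)$ is $f'(n)\,[1-w/\omega_f^t(n)]$. Its unique maximizer is therefore $n_f^t(w)$, and its maximum is $P_f^t(w)$. Let $D(x)$ be the integral of $D_f$ over the common plots. The responses to $w$ are then exactly the maximizers of $Y+sD-wN$. An equilibrium maximizes $Y+sD$ subject to $N=\bar L$. At $t=1$ we have $s=0$, so equilibria are first best and this stage dominates every law.

Let two equilibria have weights $s>s'\ge0$ and values $(Y,D)$ and $(Y',D')$. Optimality gives
$$s'(D-D')\le Y'-Y\le s(D-D').$$
Hence $D\ge D'$ and $Y'\ge Y$. A strictly smaller weight means weakly higher output.

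Let $t<t'<1$, and let $(w,x)$ be an equilibrium at $t$ with weight $s$. At stage $t'$, the same weight corresponds to the higher wage $\hat w=s/(1-t')$. Adding optimality inequalities shows that all responses to $\hat w$ have $N\le\bar L$. If one has $N=\bar L$, then $x$ also maximizes $Y+sD-\hat wN$, so $x$ is an equilibrium allocation at $t'$. If none does, (E) gives an equilibrium at $t'$ with wage strictly below $\hat w$. It has a smaller weight and weakly higher output.

Starting instead from an equilibrium at $t'$, the same weight corresponds to a lower wage at $t$, where all responses have $N\ge\bar L$. Either the given allocation is an equilibrium at $t$, or (E) gives one with a strictly larger weight and weakly lower output. ∎

### 5.3 All or nothing

Under open access we have now found two compensation rules from which safe gradual reform is possible. If technologies are sufficiently varied and compensation lies in its natural range, there are no others.

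**Proposition 4 (All or Nothing).** *Suppose $\mathcal F$ contains $n^\alpha$ for every $\alpha\in(0,1)$. Consider open access with continuously differentiable compensation rules satisfying $0\le P_f(w)<f(n_f(w))$. A safe gradual reform that starts from this law, and that has $\partial_tn_f(0,w)\neq0$ for some $f$ at each $w$, exists if and only if one of the following holds:*

- **No compensation:** *$P_f(w)=0$ for all $f$ and $w$.*
- **Full compensation:** *$P_f(w)=w\displaystyle\int_w^\infty \frac{n_f(v)}{v}\,dv$ for all $f$ and $w$.*

*In both cases the reform can be chosen to reach the first best, with each stage dominating all earlier ones.*

*Proof:* With no compensation, use (4). For the second case, differentiating $f(n_f)=wn_f$ gives $(f'-w)n_f'=n_f$. Hence $D_f(n_f(w))$ has derivative $-n_f/w$, and it vanishes as $w\to\infty$. The stated rule is therefore stage 0 of (11). Both reforms have $\psi_f>0$ at $t=0$.

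For necessity, work at $t=0$. There $e_f=P_f<wn_f$ and $0<d_f<w$. The technology $n^\alpha$ has wedge $(1-\alpha)w$, so Cobb-Douglas wedges fill the interval $(0,w)$. A zero of $P_f$ is a minimum, so
$$P_f(w)=0\quad\text{implies}\quad b_f(w)=n_f(w)>0. \tag{12}$$

*Step 1: a common ratio.* Fix $w$ and any two technologies. Choose Cobb-Douglas technologies $h_1,h_2$ with wedges $d_1<d_2$ close to $w$. For wedges close enough, (10) applies to both of the given technologies. Some technology has $\psi\ne0$, so (8) also gives $0<\psi_1\le\psi_2$.

If $\psi_1=\psi_2$, then (10) shows that both payments are zero. If $\psi_1<\psi_2$, then both technologies satisfy $b_f=\beta P_f$, where
$$\beta=\frac{\psi_2/d_2-\psi_1/d_1}{\psi_2-\psi_1}<\frac1{d_2}.$$
In this case (12) shows that both payments are positive.

The two technologies were arbitrary, and $d_2$ can be taken arbitrarily close to $w$. So at each wage either all payments vanish, or all are positive and
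$$b_f=\beta(w)P_f\quad\text{for all } f,\qquad \beta(w)\le 1/w. \tag{13}$$

*Step 2: the two cases cannot mix.* Otherwise some zero of $P_f$ is a limit of wages at which (13) holds. Continuity gives $b_f\le0$ at that zero, contradicting (12). We may therefore assume that (13) holds at every wage.

*Step 3: identifying the rule.* Put $\gamma=1/w-\beta$, which is continuous, nonnegative, and independent of $f$. Put $y_f=P_f/w$, so that $0<y_f<n_f$. By (13), $y_f'=-\gamma y_f-n_f/w$. Since $y_f\to0$ as $w\to\infty$,
$$y_f(w)=\int_w^\infty\frac{n_f(v)}v\,dv+\int_w^\infty\gamma(v)\,y_f(v)\,dv. \tag{14}$$

For $f=n^\alpha$ we have $n_f(w)=w^{-1/(1-\alpha)}$, and the first integral equals $(1-\alpha)n_f(w)$. Hence $y_f\ge(1-\alpha)n_f$. Substituting this into the second integral and using $y_f<n_f$ gives
$$(1-\alpha)\int_w^\infty\gamma(v)\,v^{-1/(1-\alpha)}\,dv<\alpha\,w^{-1/(1-\alpha)} .$$
Let $\alpha\to0$. By Fatou's lemma, $\int_w^\infty\gamma(v)v^{-1}dv=0$ for every $w$. So $\gamma\equiv0$, and (14) is the full compensation rule for every $f\in\mathcal F$. ∎

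## 6 Extensions and applications

### 6.1 Aligning governance and compensation

Baker and Conning advise aligning $\mu$ and $\tau$. Proposition 2 shows exactly when this advice guarantees an improvement.

Suppose every commons has a technology $An^\alpha$ with the same $\alpha$. The access rule in (1) is then a uniform harvest share $\mu(1-\alpha)$, which has the form (3). By (2), the law is a consent law exactly when $\tau=\mu$. So every regime on the diagonal $\tau=\mu$ dominates the benchmark, and every regime off it backfires.

Now suppose that two different labor shares are possible, and let $0<\mu<1$. At average product $a$, the two kinds of commons charge different fees $\mu(1-\alpha)a$, and both remain overcrowded. This violates (3). The access rule therefore backfires against the benchmark *with every compensation rule*.

For an example, let almost all land have technology $n^{3/4}$ and one worker per plot, and suppose it cannot be enclosed. A small mass of plots has technology $n^{1/2}$. Each of these could become a farm with one worker and net output $13/12$. As their mass tends to zero, the social cost of labor tends to $3/4$, and three laws compare as follows.

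| Law | Wage | Farm profit | Compensation | Outcome | Social surplus of the plot |
|---|---|---|---|---|---|
| Benchmark | $1$ | $1/12$ | $0$ | enclosed | $1/3$ |
| $\mu=\tau=1/2$ | $7/8$ | $5/24$ | $3/14$ | common | $15/49$ |
| Ceiling $t=1/8$ | $7/8$ | $5/24$ | $1/8$ | enclosed | $1/3$ |

The aligned regime blocks a useful farm, and output falls because $15/49<1/3$. The ceiling collects the same fee on the main commons and lets the farm go ahead.

### 6.2 Reform traps

The next result starts from a regime $(\mu,\tau)$ and allows the reformer to leave the family (1) in any smooth way.

**Proposition 5 (Reform Traps).** *Let $\mathcal F=\{n^\alpha:\alpha\in I\}$, where $I\subset(0,1)$ is a nonempty open interval. Start from the law (1) with $\mu<1$.*

- **Reformable regimes:** *If $\tau=\mu$ or $\tau=1$, a safe gradual reform reaches the first best.*
- **Traps:** *For every other $\tau\in[0,1]$, the only safe gradual reform leaves the law unchanged.*

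*Proof:* If $\tau=\mu$, use (4). If $\tau=1$, use (11).

Otherwise, put $H=1+(1-\mu)(1-\alpha)/\alpha$. Under (1) we have $f'(n_f)=w/H$, and so
$$d_f=w\Big(1-\frac1H\Big),\qquad r_f=\frac{(1-\alpha)\,wn_f}{\alpha H},\qquad \frac{dr_f}{dw}=-\frac{n_f}H .$$
Together with (2), these give
$$\frac{e_f}{n_f}=\frac{\tau-\mu}{1-\mu}\,d_f,\qquad \frac{b_f}{e_f}=\frac{1}{(\tau-\mu)w}\Big[(1-\tau)\frac{\alpha}{1-\alpha}+1-\mu\Big].$$

Fix $f_1\in\mathcal F$. Since $\tau<1$, we can choose $f_2$ with a nearby labor share such that, at every wage,
$$d_1,d_2>0,\qquad d_1\ne d_2,\qquad b_1e_2\ne b_2e_1,\qquad e_i<n_id_k\quad(i,k=1,2). \tag{15}$$

Consider any point of a safe reform with $t<1$ at which (15) holds. Equation (10), written for $f_1$ and for $f_2$, is a nonsingular homogeneous system in $\psi_2-\psi_1$ and $\psi_2/d_2-\psi_1/d_1$. Both differences vanish, so $\psi_1=\psi_2=0$. Equation (9) then gives $\partial_tP_1=\partial_tP_2=0$.

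Fix a compact wage interval $J$ with nonempty interior. Let $t^*$ be the last stage up to which the rules for $f_1$ and $f_2$ are unchanged on $J$. It exists by continuity. The conditions (15) hold on $\{t^*\}\times J$, and hence on a neighborhood of that set. If $t^*<1$, the preceding paragraph shows that the rules remain unchanged on $J$ beyond $t^*$, a contradiction. So $t^*=1$. Since $f_1$ and $J$ were arbitrary, the reform is constant. ∎

An arbitrarily small spread in labor shares is enough. Awarding half the land rent to the users of an open commons may look like a step from $\tau=0$ toward $\tau=1$. Yet safe gradual reform is possible from both endpoints and impossible from the midpoint. This does not imply that the midpoint yields less in a given economy. It means that every gradual way of leaving it does harm in some economy.

### 6.3 Targeting, wages, and scope

Proposition 2 rules out three other natural departures from the benchmark:

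- A tax, subsidy, or compensation requirement on enclosure alone backfires, because it creates a compensation gap.
- Access fees without compensation backfire for the same reason.
- Regulating some kinds of commons while leaving another kind open backfires, because the untouched commons forces $\phi=0$ in (3).

The last case includes a policy of treating only the most congested kinds of commons. Under a rising ceiling, the commons with the *smallest* externalities reach efficient use first.

Dominance concerns net output and is not a Pareto ranking. In the example of Section 6.1, the ceiling lowers the wage from $1$ to $7/8$, as Weitzman's analysis would suggest. Whether commoners gain depends on how fees and compensation are shared.

The necessity results also depend on what the law may observe. They do not cover a regulator who knows each encloser's project, or who tailors quotas to the observed equilibrium of one economy. They use the full class of concave enclosed technologies, and they do not say how likely or how large a loss is. Finally, as in Baker and Conning, collecting fees uses no resources.

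## 7 Conclusions

The second-best problem in land reform does not leave an uninformed government with a choice between inaction and complete reform. In the model studied here, it can give communities a veto over enclosure and a limited right to charge for access, and then raise the limit for all of them together. Each step weakly raises the best and worst equilibrium net output in every economy, and the last step reaches the first best.

Among land laws that depend only on the wage and on each plot's technology as a commons, ceiling reforms are the only way to improve on uncompensated open access with this guarantee. The order of reform matters as well. When labor shares vary and governance is incomplete, setting compensation at an unmatched fraction of land rent can close off every safe gradual route to efficiency.
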